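# One Separator per Pair: A Short Proof of Score Completeness for Partial Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When confounders may be hidden, conditional independencies determine a causal model only up to a Partial Ancestral Graph (PAG). Ribeiro and Heider score a PAG by the posterior probability of selected (in)dependence hypotheses, and their Score Completeness theorem states that this selection is *sufficient and necessary* to tell PAGs apart. Their proof relies on the characterization of Markov equivalence by colliders with order. We prove the theorem directly from the definition of m-separation. Any two separators of a pair of nodes are linked by separators that change one node at a time. A shortest-walk argument then shows that one common separator per separable pair forces two graphs to be Markov equivalent, which gives sufficiency. Necessity follows, for all types of hypotheses at once, by deleting one edge from a complete graph.

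## I. Introduction

Causal discovery asks what a distribution reveals about the mechanisms that generated it. Under latent confounding, the independence structure of the observed variables is described by a Maximal Ancestral Graph (MAG) [2]. MAGs with the same m-separations form a Markov Equivalence Class (MEC), which is summarized by a PAG. The Fast Causal Inference (FCI) algorithm [3], [4] recovers this PAG from correct independence decisions. Its anytime version [5] conditions on at most $r$ variables and returns a coarser object, an $r$-PAG.

With finite samples, some of these decisions will be wrong. The dcFCI algorithm of Ribeiro and Heider [1] therefore considers several $r$-PAGs and ranks them by the support that the data give to their hypotheses. The ranking is justified by their Score Completeness theorem [1, Theorem 1].

The original proof has several layers. Sufficiency is reduced to the main theorem of Ali, Richardson, and Spirtes [6, Theorem 3.7], by which the skeleton and the colliders with order determine the MEC. Two propositions relate triples with order to minimal separators, using further results from [6] and [7]. Necessity is then treated in three cases. Other characterizations of Markov equivalence could replace [6], but each needs its own proof (see Appendix B).

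This paper shows that no such characterization is needed. Its contributions are:

1. A criterion for the m-separations of one graph to hold in another: it suffices to check one arbitrary separator for each separable pair.
2. A self-contained proof of sufficiency, obtained by applying this criterion twice.
3. A single construction that proves necessity, with an exact account of when the two witnesses can be $r$-PAGs.

The closest earlier work is that of Sadeghi [8], whose characterization of faithfulness uses versions of the same elementary properties of separation. We prove the versions that we need.

## II. Illustrative Example

Let $N$ be the chain $X\to A\to B\to Y$. Suppose that another graph $M$ shares one separator with $N$ for each non-adjacent pair:
$$X\perp_m B\mid A,\qquad A\perp_m Y\mid B,\qquad X\perp_m Y\mid A.$$
We can deduce that $X\perp_m Y\mid B$ holds in $M$ without orienting any edge of $M$.

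Suppose that a walk $\pi$ from $X$ to $Y$ in $M$ is open given $\{B\}$. It is blocked given $\{A\}$, so it becomes blocked at some step of the sequence
$$\{B\},\quad \{A,B\},\quad \{A\}$$
of separators in $N$. If this happens at the first step, then $\pi$ visits $A$, and its part after the last visit contradicts $A\perp_m Y\mid B$. If it happens at the second step, then $\pi$ visits $B$, and its part before the first visit contradicts $X\perp_m B\mid A$.

The general proof is the same: moving between separators one node at a time turns any offending walk into a shorter one.

## III. Background

### A. Notation and Terminology

Sets of nodes are written in boldface. A *graph* has node set $\mathbf V$, with $|\mathbf V|=p$, has directed and bidirected edges, and has no loops or directed cycles. This covers the causal diagrams and MAGs of [1]. We write $\operatorname{An}(\mathbf T)$ for the ancestors of $\mathbf T$, including $\mathbf T$ itself, and call $\mathbf T$ *ancestral* if $\operatorname{An}(\mathbf T)=\mathbf T$.

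A *walk* may repeat nodes and edges. An interior occurrence of a node is a *collider* if both adjoining edges have an arrowhead there. A walk is *open given* $\mathbf Z$ if its colliders are in $\mathbf Z$ and all its other occurrences are outside $\mathbf Z$.

A *relation* is a triple $(X,Y\mid\mathbf Z)$, unordered in $X\neq Y$, with $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. Its *size* is $|\mathbf Z|$. The set $\mathbf Z$ is a *separator* of $X$ and $Y$ in $M$, written $(X\perp_m Y\mid\mathbf Z)_M$, if no walk between them is open given $\mathbf Z$. This is ordinary m-separation (Appendix A). A pair is *separable* if it has a separator, and $\mathscr I_m(M)$ is the set of relations that are m-separations in $M$.

### B. The Hypotheses of an $r$-PAG

An *$r$-PAG* is the PAG of a MEC in which every non-adjacent pair has a separator of size at most $r$. Every candidate scored by dcFCI at stage $r$ has this form, because the algorithm keeps only valid PAGs that encode the separators used to delete edges [1, Algorithm 1]. For $r=p-2$, every PAG is an $r$-PAG.

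A collider $B$ *corresponds to* a non-adjacent pair $\{X,Y\}$ if, possibly after exchanging $X$ and $Y$, it is a collider on a path
$$\langle X,V_1,\dots,V_k,B,Y\rangle,\qquad k\ge 0,\tag{1}$$
on which every $V_i$ is a collider and a parent of $Y$. This is an unshielded triple if $k=0$ and a discriminating path otherwise. Recursively, the collider triple at $B$ *has order* if the path can be chosen so that the triples at $V_1,\dots,V_k$ have order. Our proof never uses this recursion.

**Definition 1** ([1, Definitions 3 and 5]). For an $r$-PAG $\mathcal P$, the set $\mathbf H_{\mathcal P}$ consists of the following hypotheses, where $\mathbf S$ ranges over the minimal separators of $X$ and $Y$ in $\mathcal P$:

- **(a)** $X\not\perp Y\mid\mathbf Z$, for adjacent $X,Y$ and $|\mathbf Z|\le r$;
- **(b)** $X\perp Y\mid\mathbf S$, for non-adjacent $X,Y$;
- **(c)** $X\not\perp Y\mid\mathbf S\setminus\{B\}$, for non-adjacent $X,Y$ and $B\in\mathbf S$;
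- **(d)** $X\not\perp Y\mid\mathbf S\cup\{B\}$, for each collider with order $B$ corresponding to $\{X,Y\}$.

Types (a)–(c) are the skeleton hypotheses of [1], and type (d) gives the collider hypotheses. The *score* of $\mathcal P$ on a dataset $\mathcal D$ is the posterior probability $P(\mathbf H_{\mathcal P}\mid\mathcal D)$ of their conjunction. A hypothesis *holds in* a PAG if it is true when independence is read as m-separation in that PAG.

## IV. Score Completeness from Common Separators

The results of this section are proved in Appendix C.

### A. Comparing Two Independence Models

**Proposition 1.** *In any graph, any two separators of $X$ and $Y$ are joined by a sequence of separators in which consecutive sets differ by one node.*

**Proposition 2.** *For graphs $M$ and $N$, we have $\mathscr I_m(N)\subseteq\mathscr I_m(M)$ if and only if every pair that is separable in $N$ has a separator common to $M$ and $N$.*

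Neither graph has to be ancestral or maximal.

### B. Sufficiency and Necessity of the Hypotheses

Theorem 1 of [1] is stated in words, and its proof fixes the meaning of its two halves. *Sufficiency* means that the hypotheses identify the $r$-PAG and distinguish it from every other one. *Necessity* means that leaving one of the relations out of account can make two distinct classes indistinguishable, although that relation would tell them apart.

**Theorem 1 (Score Completeness).** *Let $\mathcal P$ be an $r$-PAG.*

1. *(Sufficiency.) Every hypothesis in $\mathbf H_{\mathcal P}$ holds in $\mathcal P$. Every other $r$-PAG violates one of them, and indeed one of type (a) or (b) and of size at most $r$.*
2. *(Necessity.) Let $(X,Y\mid\mathbf Z)$ be the relation of any hypothesis in $\mathbf H_{\mathcal P}$. There are two distinct PAGs that disagree on this relation and agree on every other relation. They can be chosen to be $r$-PAGs if and only if $|\mathbf Z|\le r$.*

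Once the relation in part 2 is omitted, the two PAGs make identical claims on any list of the remaining relations, including the pooled list on which [1] compares candidates. They then receive the same score on every dataset and have the same disagreements with $\mathcal P$. When the relation is restored, $\mathcal P$ agrees on it with exactly one of them.

**Remark 1.** The size condition is not written in [1], but it cannot be dropped. For $r=0$, the collider $X\,{\circ}\!\!\to B\leftarrow\!\!{\circ}\,Y$ has the hypothesis $X\not\perp Y\mid B$, whereas marginal relations already distinguish all $0$-PAGs. For $r=p-2$ the condition is automatic. Necessity also does not mean that $\mathbf H_{\mathcal P}$ is logically irredundant: by part 1, types (a) and (b) imply types (c) and (d) among $r$-PAGs.

The next result shows that the hypotheses capture all the uncertainty about the $r$-PAG. Its assumption describes the setting of [1], where $\mathcal P^*$ is the true $r$-PAG. For $r=p-2$, it holds whenever the prior is concentrated on faithful distributions. Let $\mathbf H^{\le r}_{\mathcal P}$ denote the hypotheses of size at most $r$.

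**Corollary 1 (Posterior Interpretation).** *Suppose that, with probability one, the data-generating distribution agrees with some $r$-PAG $\mathcal P^*$ on all relations of size at most $r$. Then $\mathcal P^*$ is unique, the hypotheses $\mathbf H_{\mathcal P}$ imply $\mathcal P^*=\mathcal P$, and*
$$P(\mathbf H^{\le r}_{\mathcal P}\mid\mathcal D)=P(\mathcal P^*=\mathcal P\mid\mathcal D).$$
*If the agreement extends to all relations in $\mathbf H_{\mathcal P^*}$, this probability also equals the score $P(\mathbf H_{\mathcal P}\mid\mathcal D)$.*

## V. Conclusion, Limitations, and Future Work

We derived Score Completeness from two short arguments about walks and one explicit graph. The derivation uses no characterization of Markov equivalence, no orientation rules, and no pairwise-to-global Markov theorem. Discriminating paths appear only in checking that the hypotheses of type (d) hold in their own PAG.

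The theorem concerns exact hypotheses. It does not address the accuracy of the Fréchet bounds or the greedy search of dcFCI. As in [1], we exclude undirected edges in MAGs and directed cycles. Acyclicity is essential to Proposition 1: in the feedback graph $X\to A\rightleftarrows B\leftarrow Y$ of [10], the only separators of $X$ and $Y$ are $\emptyset$ and $\{A,B\}$.

Our sufficiency proof uses only one hypothesis of type (b) per missing edge. Whether this smaller set gives better rankings in finite samples is a question for experiments.

## Appendix A. Basic Concepts and Definitions

**MAGs and PAGs [2], [4].** A MAG is a graph in which no bidirected edge joins a node to one of its ancestors and every non-adjacent pair is separable. Two MAGs are Markov equivalent if they have the same m-separations. Separation of sets is defined pair by pair, so this means $\mathscr I_m(M)=\mathscr I_m(N)$. The PAG of a MEC records the adjacencies and edge marks shared by its members. Its m-separations are those of any member.

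**Paths and walks.** The usual definition calls a path *m-connecting* given $\mathbf Z$ if its colliders lie in $\operatorname{An}(\mathbf Z)$ and its other nodes lie outside $\mathbf Z$. The walk formulation of Section III is also standard [9]. We recall why the two agree.

Given an m-connecting path, insert at each collider outside $\mathbf Z$ a round trip along a shortest directed path to $\mathbf Z$. The result is an open walk.

Conversely, if an open walk exists, take a shortest walk with the same endpoints whose colliders lie in $\operatorname{An}(\mathbf Z)$ and whose other occurrences lie outside $\mathbf Z$. Suppose that a node $V$ occurs twice, and delete the part between the two occurrences. If the merged occurrence is not a collider, then one of the original two was not, so $V\notin\mathbf Z$. If it is a collider, then the first occurrence was entered through an arrowhead. From there, the original walk follows zero or more forward directed edges to a collider, since it cannot return to $V$ along a directed cycle. Thus $V\in\operatorname{An}(\mathbf Z)$. Either way we obtain a shorter walk of the same kind, so the shortest one is a path.

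## Appendix B. Related Work

*a) Characterizations of Markov equivalence.* Equivalence of MAGs has been described through discriminating paths [11], minimal collider paths [12], colliders with order [6], [14], and heads and tails [13]. Meek and Sadeghi [15] treat the larger class of separable graphs through minimal inducing walks and induced arrowheads. The fact that a skeleton and one separator per missing edge determine a MEC follows from [11] or [6], and it underlies FCI. Our contribution is a direct proof that does not compare the edge marks of the two graphs.

*b) Inclusion and pairwise Markov properties.* Inclusion between models of directed acyclic graphs is studied in [16]. For maximal graphs, the pairwise Markov property implies the global one in every compositional graphoid [17], [9]. When $N$ is a MAG, this gives the case of Proposition 2 in which each common separator is $\operatorname{An}_N(\{X,Y\})\setminus\{X,Y\}$. Definition 1 supplies minimal separators instead, which is why we allow arbitrary ones. We are not aware of an earlier statement of Proposition 2 in this one-sided form.

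*c) Transitivity and stability.* The concatenation that ends the proof of Proposition 2 is the usual proof of weak, or singleton, transitivity [18], [8, Proposition 2]. The two moves in the proof of Proposition 1 are variants of Sadeghi's ordered upward and downward stability [8, Proposition 12], and they end at the ancestral separator of [2]. Sadeghi combines these properties with the compositional graphoid axioms to decide when an abstract independence model is graphical. Here both models come from graphs, so we can work with a single shortest walk and dispense with those axioms.

## Appendix C. Proofs of Propositions and Theorems

### Proof of Proposition 1

It suffices to join every separator $\mathbf Z$ to the set $\operatorname{An}(\{X,Y\})\setminus\{X,Y\}$. Write $\mathbf T=\mathbf Z\cup\{X,Y\}$.

**Adding parents.** Let $B\notin\mathbf T$ have a child $C\in\mathbf T$, and suppose that a walk from $X$ to $Y$ is open given $\mathbf Z\cup\{B\}$. It visits $B$, since it is not open given $\mathbf Z$.

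- If $C\in\mathbf Z$, replace each occurrence of $B$ by $B\to C\leftarrow B$.
- If $C=X$, replace the part up to the last occurrence of $B$ by $X\leftarrow B$. The case $C=Y$ is symmetric.

The new walk is open given $\mathbf Z$, a contradiction. So $\mathbf Z\cup\{B\}$ is a separator, and by repeating this step we make $\mathbf T$ ancestral.

**Removing childless nodes.** Let $\mathbf T$ be ancestral and different from $\operatorname{An}(\{X,Y\})$. Let $B$ be the last node of $\mathbf T\setminus\operatorname{An}(\{X,Y\})$ in a topological order. It has no child in $\mathbf T$, so $\mathbf T\setminus\{B\}$ is ancestral. By following directed edges along a walk, we see that
$$\text{each node of a walk is an ancestor of an endpoint or of a collider.}\tag{2}$$
Hence a walk from $X$ to $Y$ that is open given $\mathbf Z\setminus\{B\}$ would stay in $\mathbf T\setminus\{B\}$, and so would be open given $\mathbf Z$. Thus $\mathbf Z\setminus\{B\}$ is a separator. Repeating this step leads to $\mathbf T=\operatorname{An}(\{X,Y\})$. ∎

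### Proof of Proposition 2

**(Only if.)** Every separator in $N$ is then a common separator.

**(If.)** Suppose that the inclusion fails. Then some walk $\pi$ in $M$ is open given a set that separates its endpoints in $N$. Choose $\pi$ shortest over all endpoints and all such sets, and call its endpoints $X$ and $Y$.

The walk $\pi$ is open given one separator of $X$ and $Y$ in $N$, and blocked given another, namely a common separator. By Proposition 1, there are separators $\mathbf W$ and $\mathbf W\cup\{B\}$ in $N$, with $B\notin\mathbf W\cup\{X,Y\}$, such that $\pi$ is open given exactly one of them. In particular, $\pi$ visits $B$.

Consider the part of $\pi$ from $X$ to the first occurrence of $B$, and the part from the last occurrence of $B$ to $Y$. Neither has $B$ in its interior, so both are open given $\mathbf W$. Both are shorter than $\pi$. By the choice of $\pi$, the set $\mathbf W$ therefore separates neither $X,B$ nor $B,Y$ in $N$.

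Take walks in $N$ from $X$ to $B$ and from $B$ to $Y$ that are open given $\mathbf W$, truncated so that each contains $B$ only once. Their concatenation is open given $\mathbf W\cup\{B\}$ if $B$ is a collider on it, and open given $\mathbf W$ otherwise. This is impossible, since both sets separate $X$ and $Y$ in $N$. ∎

### Proof of Theorem 1

**(Sufficiency.)** We first check that the hypotheses hold in $\mathcal P$. Type (a) holds because an edge is an open walk, and types (b) and (c) hold by the definition of a minimal separator. For type (d), consider the path (1) in a MAG of $\mathcal P$. If some $V_i$ were outside $\mathbf S$, then following the path to the first such node and taking the edge $V_i\to Y$ would give a walk open given $\mathbf S$. So every $V_i$ is in $\mathbf S$, and (1) is open given $\mathbf S\cup\{B\}$.

Now let $\mathcal Q$ be an $r$-PAG that satisfies the hypotheses of types (a) and (b) of size at most $r$. A pair that is separable in $\mathcal Q$ has a separator of size at most $r$ there, so by (a) it is non-adjacent in $\mathcal P$. Consequently, a pair that is separable in either PAG has a minimal separator of size at most $r$ in $\mathcal P$. By (b), this set also separates the pair in $\mathcal Q$.

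Apply Proposition 2 in both directions to a MAG of $\mathcal P$ and a MAG of $\mathcal Q$. The two MAGs have the same m-separations, so $\mathcal Q=\mathcal P$.

**(Necessity.)** List the nodes of $\mathbf Z$ first, then $X$, then $Y$, and then the remaining nodes. Let $K$ be the complete directed acyclic graph with this ordering, and obtain $K'$ by deleting $X\to Y$. The graph $K$ has no m-separations, and in $K'$ only $X$ and $Y$ are non-adjacent.

In $K'$, every node of $\mathbf Z$ is a common parent of $X$ and $Y$, and every remaining node is a common child. So no set other than $\mathbf Z$ can separate them. The set $\mathbf Z$ does separate them. Indeed, by (2), an open walk from $X$ to $Y$ would stay in the ancestral set $\mathbf Z\cup\{X,Y\}$. Its first edge would then be $X\leftarrow V$ with $V\in\mathbf Z$, and this occurrence of $V$ is not a collider.

Thus $K$ and $K'$ are MAGs whose PAGs disagree on $(X,Y\mid\mathbf Z)$ alone. If $|\mathbf Z|\le r$, both are $r$-PAGs. If $|\mathbf Z|>r$, no two $r$-PAGs disagree on this relation alone, since by part 1 they also disagree on a relation of size at most $r$. ∎

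### Proof of Corollary 1

By part 1 of Theorem 1, the hypotheses $\mathbf H^{\le r}_{\mathcal P}$ hold in $\mathcal P^*$ if and only if $\mathcal P^*=\mathcal P$. By assumption, they hold in $\mathcal P^*$ if and only if they are true of the distribution. This gives uniqueness, the stated implication, and the displayed equality. Under the additional assumption, $\mathcal P^*=\mathcal P$ also makes the rest of $\mathbf H_{\mathcal P}$ true, so the three events coincide. ∎
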